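# Classifying Confident Iterative Learning for Arbitrary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confident iterative learner remembers nothing but its last hypothesis and converges on every input. Doskoč proved that a decidable class of finite sets which is closed under subsets has such a learner iff it has no infinite ascending chain. We give a classification which needs none of these three assumptions. Its main step turns every confident iterative learner into a decidable Noetherian closure operator. In particular, a computably enumerable class of finite sets is learnable iff some such operator is injective on it, and the learner can then be made independent of the order of its data.
For learners with arbitrary oracles, we describe the exact obstruction to learning by a game in which one player builds an ascending chain. Finally, we show that learnability in this sense is complete for $\Sigma^0_3$ games, already for decidable classes of finite sets. Hence it cannot be characterized by forbidding any Borel family of infinite configurations.

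**Keywords:** Inductive inference; Confident iterative learning; Noetherian closure operator; Set-driven learning; Infinite games.

## 1 Introduction

In Gold's model of learning from text [7], a machine reads the elements of a language and has to converge to an index of it. An iterative learner computes each hypothesis from the previous one and the current datum, see [10]. A confident learner converges even on texts for sets outside the class, see [13]. Doskoč [6] combined the two requirements into the criterion CI. His main result, the Classification Theorem [6, Theorem 18], concerns classes $\mathcal C$ such that

1. all members of $\mathcal C$ are finite,
2. $\mathcal C$ is closed under non-empty subsets,
3. membership of a finite set in $\mathcal C$ is decidable.

It states that such a class is in CI iff it contains no infinite ascending chain. By [6, Examples 10 and 12], the absence of chains is no longer sufficient if assumption 2 or 3 is dropped. Our aim is to find the condition which takes its place. We know of no earlier classification of CI beyond these assumptions.

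The closest other work is that of Stephan and Ventsov [14] on learning ideals of Noetherian rings, and that of de Brecht, Kobayashi, Tokunaga and Yamamoto [5] on learning the closed sets of a closure operator. The idea of obtaining a learner from a Noetherian closure operator comes from there. In those papers the operator is given and the targets are its closed sets. Here the operator has to be constructed from a learner, and the targets need not be closed. Kinber and Stephan [8] showed that iterative learners can be replaced by set-driven ones, but the new learner need not be iterative. Recent results of Kleinberg, Mehrotra, Saberi and Velegkas [9] treat iterative identification of finite classes with restricted hypotheses. Index sets of several criteria for computable learners were located in the arithmetical hierarchy by Beros [1].

In **Section 2**, we classify all CI classes (Theorem 11) and obtain a sharper form for classes of finite sets (Theorem 12). These results concern computable learners, as in [6]. The other two sections allow learners of any complexity, in order to isolate the combinatorial content. In **Section 3**, we characterize learnability by conditions which mention only the members of the class (Theorems 16 and 18). In **Section 4**, we determine the exact complexity of these conditions (Theorem 27).

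**Notation 1.** A *language* is a non-empty c.e. subset of $\mathbb N$, and a *class* is a set of languages. We write $W_e$ for the $e$-th c.e. set and $D_i$ for the finite set with canonical index $i$. A class of finite sets is *decidable*, or *c.e.*, if its set of canonical indices is. We write $X\subseteq^* Y$ if $X\setminus Y$ is finite.

For finite sequences, $\varepsilon$ is the empty sequence, $|\sigma|$ is the length, and $\operatorname{cnt}(\sigma)$ is the set of entries. The sequence $\sigma^-$ is $\sigma$ without its last entry. Prefixes and proper prefixes are denoted by $\preceq$ and $\prec$. A *tree* is a non-empty set of finite sequences closed under prefixes. An *input sequence* is any infinite sequence of natural numbers. It is a *text* for its range. As in [6], there is no pause symbol.

**Definition 2 (CI and CI\*).** An *iterative learner* is a partial function $\mathtt{ci}(.,.)$ with an initial hypothesis $p_0$. Put
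$$\mathtt{ci}[\varepsilon]=p_0,\qquad \mathtt{ci}[\sigma x]=\mathtt{ci}(\mathtt{ci}[\sigma],x).$$
It is a *CI-learner* of $\mathcal C$ if, on every input sequence, its hypotheses are defined and converge to some $p$, and $W_p=L$ whenever the input is a text for some $L\in\mathcal C$. It is *set-driven* if $\mathtt{ci}[\sigma]$ depends only on $\operatorname{cnt}(\sigma)$.

We write $\mathcal C\in\mathrm{CI}$ if $\mathcal C$ has a computable CI-learner, and $\mathcal C\in\mathrm{CI}^*$ if it has any CI-learner.

**Remark 3.** There is an injective computable function $\operatorname{pad}$ with $W_{\operatorname{pad}(e,s)}=W_e$. So we may describe a learner by states, which are finite objects, an update rule, and an index for each state, provided that the states converge on every input. This also covers the translations of hypotheses allowed in [6].

## 2 Noetherian Operators

We will impose the chain condition on operators, instead of on the class itself.

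**Definition 4.** An *operator* $c$ assigns to each finite $F\subseteq\mathbb N$ a set $c(F)$ with $F\subseteq c(F)\subseteq\mathbb N$.

- It is *decidable* if "$x\in c(D_i)$" is decidable in $x$ and $i$.
- An *infinite ascending chain* of $c$ is a sequence $F_0\subseteq F_1\subseteq\cdots$ of finite sets with $F_{n+1}\not\subseteq c(F_n)$ for all $n$. If there is none, $c$ is *Noetherian*.
- It is a *closure operator* if $G\subseteq c(F)$ implies $c(G)\subseteq c(F)$ for all finite $F,G$.

A closure operator is monotone. It is Noetherian iff its values contain no infinite strictly increasing sequence. Indeed, a chain gives $c(F_n)\subsetneq c(F_{n+1})$. Conversely, if $c(G_0)\subsetneq c(G_1)\subsetneq\cdots$, then the sets $F_n=G_0\cup\dots\cup G_n$ satisfy $c(F_n)=c(G_n)$ and form a chain.

**Example 5.** Let $\mathcal C$ satisfy assumptions 1–3. Put $c(F)=F$ for $F\in\mathcal C\cup\{\emptyset\}$, and $c(F)=\mathbb N$ otherwise. This is a decidable closure operator which is injective on $\mathcal C$. It is Noetherian iff $\mathcal C$ contains no infinite ascending chain.

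For a general class, we have to extract the operator from a learner. We begin with a normalization, which uses the repetition argument of [6, Lemma 11].

**Lemma 6.** *If $\mathcal C$ has a CI-learner, then it has one with $\mathtt{ci}[\sigma xx]=\mathtt{ci}[\sigma x]$ for all $\sigma$ and $x$. The new learner is computable if the old one is.*

*Proof.* Given $p$ and $x$, apply the old learner with datum $x$ one or more times, until it reaches a hypothesis which $x$ leaves unchanged. Output that hypothesis. If the old learner reaches $p$ on some $\sigma$, this search ends by convergence on $\sigma xxx\cdots$. The new run on $d_0,d_1,\dots$ is a subsequence of the old run on some $d_0^{k_0}d_1^{k_1}\cdots$ with all $k_i\ge1$. The two inputs have the same range. □

**Notation 7.** Fix a CI-learner $\mathtt{ci}$ of $\mathcal C$ as in Lemma 6. Let
$$B_\varepsilon=\emptyset,\qquad B_\sigma=\{x:\mathtt{ci}[\sigma x]=\mathtt{ci}[\sigma]\}\ \text{ for }\sigma\ne\varepsilon,\qquad A_\sigma=\bigcup_{\tau\preceq\sigma}B_\tau .$$
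Thus $B_\sigma$ consists of data ignored after $\sigma$, and $A_\sigma$ of data ignored somewhere along $\sigma$. The last entry of a non-empty $\sigma$ lies in $B_\sigma$, so $\operatorname{cnt}(\sigma)\subseteq A_\sigma$.

Call $\sigma$ *strict* if $x\notin B_\tau$ whenever $\tau x\preceq\sigma$. Every entry of a strict sequence after the first changes the hypothesis. Hence the tree of strict sequences has no infinite branch.

The next lemma is a version for iterative learners of the familiar locking sequence argument, see [2] and [10].

**Lemma 8.** *If $L\in\mathcal C$, $\operatorname{cnt}(\sigma)\subseteq L\subseteq A_\sigma$ and $L\subseteq^*B_\sigma$, then $W_{\mathtt{ci}[\sigma]}=L$.*

*Proof.* Since $L\neq\emptyset$, we have $\sigma\neq\varepsilon$, and the last entry of $\sigma$ lies in $L\cap B_\sigma$. Each of the finitely many $x\in L\setminus B_\sigma$ lies in $B_\tau$ for some $\tau\prec\sigma$. Insert each such $x$ directly after the corresponding $\tau$. The resulting sequence still leads to $\mathtt{ci}[\sigma]$. Continue it with a text for $L\cap B_\sigma$. This gives a text for $L$ on which the limit is $\mathtt{ci}[\sigma]$. □

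A first attempt at a closure of $X$ would be to feed $X$ to the learner in some fixed order and take the resulting $A_\sigma$. This need not be monotone, since additional data may send the learner along another path. We therefore also follow every path which a smaller datum could open, whether or not that datum belongs to $X$.

**Definition 9.** For any $X\subseteq\mathbb N$, let $\mu_\sigma(X)=\min(X\setminus A_\sigma)$, where $\min\emptyset=\infty$. Let $T_X$ be the least set containing $\varepsilon$ such that
$$\sigma\in T_X\ \wedge\ y\notin A_\sigma\ \wedge\ y\le\mu_\sigma(X)<\infty\quad\Rightarrow\quad\sigma y\in T_X .$$
This is a finitely branching tree of strict sequences, so it is finite by König's Lemma. Put
$$\operatorname{cl}(X)=\{x\mid\forall\sigma\in T_X:\ x\in A_\sigma\ \vee\ x\ge\mu_\sigma(X)\},$$
$$\ker(X)=\{\mu_\sigma(X):\sigma\in T_X\}\setminus\{\infty\}.$$
Let $\gamma(X)\in T_X$ be obtained from $\varepsilon$ by replacing $\sigma$ with $\sigma\,\mu_\sigma(X)$ for as long as $\mu_\sigma(X)<\infty$.

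**Lemma 10.** *For all $X,Y\subseteq\mathbb N$, the following hold.*

1. *$\operatorname{cnt}(\gamma(X))\subseteq\ker(X)\subseteq X\subseteq\operatorname{cl}(X)\subseteq A_{\gamma(X)}$. In particular, $\operatorname{cl}(\emptyset)=\emptyset$.*
2. *If $X\subseteq Y$, then $\operatorname{cl}(X)\subseteq\operatorname{cl}(Y)$.*
3. *If $\ker(X)\subseteq Y\subseteq\operatorname{cl}(X)$, then $\operatorname{cl}(Y)=\operatorname{cl}(X)$ and $\gamma(Y)=\gamma(X)$. In particular, $\gamma(X)=\gamma(\operatorname{cl}(X))$.*
4. *On finite sets, $\operatorname{cl}$ is a Noetherian closure operator. If $\mathtt{ci}$ is computable, then $\operatorname{cl}$ is decidable and $\gamma$ is computable on finite sets.*

*Proof.* 1. The first three inclusions follow from the definitions. The last holds because $\gamma(X)\in T_X$ and $\mu_{\gamma(X)}(X)=\infty$. Also, $\gamma(\emptyset)=\varepsilon$ and $A_\varepsilon=\emptyset$.

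2. We have $\mu_\sigma(Y)\le\mu_\sigma(X)$ for all $\sigma$. Let $x\in\operatorname{cl}(X)$ and $\sigma\in T_Y$. If $\sigma\in T_X$, then $x\in A_\sigma$ or $x\ge\mu_\sigma(X)\ge\mu_\sigma(Y)$.

Otherwise, let $\tau$ be the longest prefix of $\sigma$ in $T_X$, and let $\tau y\preceq\sigma$. Then $y\notin A_\tau$ and $y\le\mu_\tau(Y)\le\mu_\tau(X)$. Since $\tau y\notin T_X$, we must have $\mu_\tau(X)=\infty$. Therefore $x\in A_\tau\subseteq A_\sigma$. This proves $x\in\operatorname{cl}(Y)$.

3. Let $\sigma\in T_X$. From $Y\subseteq\operatorname{cl}(X)$ we get $\mu_\sigma(Y)\ge\mu_\sigma(X)$, and from $\ker(X)\subseteq Y$ we get the reverse inequality. So $T_Y=T_X$, by induction on the length of the nodes. The definitions of $\operatorname{cl}$ and $\gamma$ use only this tree and the values of $\mu$ on it.

4. If $G\subseteq\operatorname{cl}(F)$, then $\operatorname{cl}(G)\subseteq\operatorname{cl}(\operatorname{cl}(F))=\operatorname{cl}(F)$ by parts 2 and 3. Now let $F_0\subseteq F_1\subseteq\cdots$ have union $X$. Some $F_n$ contains the finite set $\ker(X)$, and then $F_{n+1}\subseteq\operatorname{cl}(X)=\operatorname{cl}(F_n)$. So $\operatorname{cl}$ is Noetherian.

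If $\mathtt{ci}$ is computable, the sets $A_\sigma$ are uniformly decidable. For finite $F$, we can then compute each $\mu_\sigma(F)$, including the value $\infty$. Hence we can compute the finite tree $T_F$ level by level. □

An infinite language keeps supplying new data after any finite part has been forgotten. A second operator, which constrains only the tail of the language, accounts for this.

**Theorem 11 (General Classification Theorem).** *Let $\mathcal C$ be any class. Then $\mathcal C\in\mathrm{CI}$ iff there are a decidable Noetherian closure operator $\operatorname{cl}$, a decidable Noetherian operator $\operatorname{tl}$ and a total computable function $g$ such that, for all $L\in\mathcal C$ and all finite $F$,*
$$F\subseteq L\subseteq\operatorname{cl}(F)\ \wedge\ L\subseteq^*\operatorname{tl}(F)\quad\Rightarrow\quad W_{g(F)}=L. \tag{1}$$

*Proof.*

$\Rightarrow$: Take a computable learner as in Lemma 6, and let $\operatorname{cl}$ be as in Definition 9. For $X\subseteq\mathbb N$, start with $\sigma=\gamma(X)$ and append $\min(X\setminus B_\sigma)$ to $\sigma$ for as long as $X\not\subseteq B_\sigma$. All these sequences are strict, so the process ends in some $\delta(X)$. We have
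$$\operatorname{cnt}(\delta(X))\subseteq X\subseteq B_{\delta(X)},\qquad \operatorname{cl}(X)\subseteq A_{\gamma(X)}\subseteq A_{\delta(X)} .$$
For finite $F$, put $\operatorname{tl}(F)=B_{\delta(F)}$ and $g(F)=\mathtt{ci}[\delta(F)]$. Then $\operatorname{tl}$ is a decidable operator and $g$ is computable. Lemma 8 with $\sigma=\delta(F)$ gives (1).

To see that $\operatorname{tl}$ is Noetherian, let $F_0\subseteq F_1\subseteq\cdots$ have union $X$. Choose $n$ with $\ker(X)\cup\operatorname{cnt}(\delta(X))\subseteq F_n$. By Lemma 10, $\gamma(F_n)=\gamma(X)$. Every minimum appended afterwards for $X$ lies in $F_n\subseteq X$, so it is also the minimum appended for $F_n$. Thus $\delta(F_n)=\delta(X)$, and $F_{n+1}\subseteq X\subseteq\operatorname{tl}(F_n)$.

$\Leftarrow$: The state of the learner is a finite set $F$, initially empty, and its conjecture is $g(F)$. On datum $x$, it keeps $F$ if $x\in\operatorname{cl}(F)\cap\operatorname{tl}(F)$. Otherwise it moves to $F\cup\{x\}$.

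Suppose that some input produces infinitely many states $F_0\subsetneq F_1\subsetneq\cdots$. Then one $c\in\{\operatorname{cl},\operatorname{tl}\}$ satisfies $F_{n+1}\not\subseteq c(F_n)$ for infinitely many $n$. The sets $F_n$ with these indices form an infinite ascending chain of $c$, which is impossible. So the learner is confident.

Let $F$ be the final state on a text for $L\in\mathcal C$. Then $F\subseteq L$. Every datum was either stored or lay in $\operatorname{cl}(G)$ for some state $G\subseteq F$. Hence $L\subseteq\operatorname{cl}(F)$. All data read after the last change lie in $\operatorname{tl}(F)$, so $L\subseteq^*\operatorname{tl}(F)$. By (1), the final conjecture is correct. □

For finite languages the condition on $\operatorname{tl}$ is void, and we can say more.

**Theorem 12.** *For any class $\mathcal C$ of finite sets, the following are equivalent.*

- *(a) $\mathcal C\in\mathrm{CI}$.*
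- *(b) There are a decidable Noetherian closure operator $\operatorname{cl}$ and a total computable $g$ such that $W_{g(F)}=L$ whenever $L\in\mathcal C$ and $\operatorname{cl}(F)=\operatorname{cl}(L)$.*
- *(c) $\mathcal C$ has a computable set-driven CI-learner.*

*If $\mathcal C$ is c.e., they are also equivalent to the following.*

- *(d) Some decidable Noetherian closure operator is injective on $\mathcal C$.*

*Proof.*

(a) $\Rightarrow$ (b): Use Definition 9 and put $g(F)=\mathtt{ci}[\gamma(F)]$. If $\operatorname{cl}(F)=\operatorname{cl}(L)$, then Lemma 10 gives $\gamma(F)=\gamma(L)$ and $\operatorname{cnt}(\gamma(L))\subseteq L\subseteq A_{\gamma(L)}$. As $L$ is finite, Lemma 8 applies.

(b) $\Rightarrow$ (c): Write $F\sim G$ if $\operatorname{cl}(F)=\operatorname{cl}(G)$. This holds iff $F\subseteq\operatorname{cl}(G)$ and $G\subseteq\operatorname{cl}(F)$. Hence $\sim$ is decidable, and $F\sim G$ implies $F\cup\{x\}\sim G\cup\{x\}$.

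Let the state after $\sigma$ be the set $G\sim\operatorname{cnt}(\sigma)$ of least canonical index, with conjecture $g(G)$. By the two properties of $\sim$, the next state is computable from $G$ and the next datum. Each change of state strictly enlarges the closure, so the states converge. On a text for $L\in\mathcal C$, the final state satisfies $G\sim L$.

(c) $\Rightarrow$ (a) is immediate.

(b) $\Rightarrow$ (d): If $L,L'\in\mathcal C$ have the same closure, then $L=W_{g(L)}=L'$.

(d) $\Rightarrow$ (b), for c.e. $\mathcal C$: Let $g(F)$ be a program which searches for an $L\in\mathcal C$ with $L\sim F$ and then enumerates $L$. □

Together with Example 5, this gives the sufficiency part of Doskoč's theorem. The next result strengthens the necessity part. It shows that his classes account for all CI classes closed under subsets.

**Corollary 13.** *A class $\mathcal C$ which is closed under non-empty finite subsets is in $\mathrm{CI}$ iff it is contained in a class which satisfies assumptions 1–3 and has no infinite ascending chain.*

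*Proof.* The condition is sufficient by Example 5 and Theorem 12. Conversely, take $\operatorname{cl}$ from Definition 9. Let $\mathcal H$ consist of the non-empty finite sets $F$ with $x\notin\operatorname{cl}(F\setminus\{x\})$ for all $x\in F$. This class is decidable. By monotonicity, it is closed under non-empty subsets, and an infinite ascending chain in $\mathcal H$ would be one of $\operatorname{cl}$.

By the proof of Theorem 12 and $\operatorname{cl}(\emptyset)=\emptyset$, the operator is injective on the finite members of $\mathcal C\cup\{\emptyset\}$. So every finite member of $\mathcal C$ lies in $\mathcal H$. There is no infinite member, as its finite subsets would give an infinite ascending chain in $\mathcal H$. □

**Example 14.** For $n\in\mathbb N$ and $S\subseteq\{0,\dots,n\}$, let
$$L_{n,S}=\{2n\}\cup\{2\langle i,k\rangle+1: i\in S,\ k\in\mathbb N\},$$
where $\langle.,.\rangle$ is a computable pairing bijection. The class of these languages is in CI. However, it has no set-driven CI-learner, and it does not satisfy (1) with $\operatorname{tl}$ constantly $\mathbb N$, see Appendix. So Theorem 11 needs the second operator, and Theorem 12 (c) needs the finiteness of the languages.

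## 3 Selectors and the Chain Game

We now pass to $\mathrm{CI}^*$ and ask what prevents a class from being learnt. For finite sets, the learner must attend to at least one point of difference between any two members. The question is whether these points can be chosen without creating a chain.

**Definition 15.** A *fork* of $\mathcal C$ is a set $\{L,L'\}$ of two distinct members. A *selector* chooses an element of the symmetric difference $L\mathbin\triangle L'$ for every fork. An *infinite ascending chain* of the selector is a sequence of forks $\{L_n,L'_n\}$, with selected elements $d_n$, such that $d_i\in L_n\cap L'_n$ whenever $i<n$.

Since $d_n\notin L_n\cap L_n'$, the elements $d_n$ of such a chain are pairwise distinct, and so are its forks. If $L_0\subsetneq L_1\subsetneq\cdots$ lie in $\mathcal C$, then the forks $\{L_n,L_{n+1}\}$ form a chain of every selector.

**Theorem 16.** *For a class $\mathcal C$ of finite sets, the following are equivalent.*

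- *(a) $\mathcal C\in\mathrm{CI}^*$.*
- *(b) Some Noetherian closure operator is injective on $\mathcal C$.*
- *(c) $\mathcal C$ has a selector without an infinite ascending chain.*

*Proof.*

(a) $\Rightarrow$ (b): Use Definition 9. If $\operatorname{cl}(L)=\operatorname{cl}(L')$, then $\gamma(L)=\gamma(L')$, and $L=L'$ by Lemmas 8 and 10.

(b) $\Rightarrow$ (c): If a fork satisfied $L\mathbin\triangle L'\subseteq\operatorname{cl}(L\cap L')$, both its members would have closure $\operatorname{cl}(L\cap L')$. So we can always select an element outside $\operatorname{cl}(L\cap L')$. A chain of this selector would give $d_n\notin\operatorname{cl}(\{d_0,\dots,d_{n-1}\})$ for all $n$, and hence a chain of $\operatorname{cl}$.

(c) $\Rightarrow$ (a): The state is a finite set $F$, initially empty. A datum is added to $F$ iff it is selected from some fork $\{L,L'\}$ with $F\subseteq L\cap L'$. Infinitely many additions would give a chain of the selector, so the states converge.

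Suppose that texts for distinct $L,L'\in\mathcal C$ lead to the same final state $F$. Then $F\subseteq L\cap L'$. The element selected from $\{L,L'\}$ occurs in one of these texts, and at that time the state is a subset of $F$. So this element is stored, although it is not in $L\cap L'$. This is a contradiction. Thus each state is final for at most one member of $\mathcal C$, and we assign to it an index of that member, if there is one. □

For infinite languages, a point of difference may be replaced by a later one. A game captures this.

**Definition 17 (Chain Game).** The *chain game* of $\mathcal C$ is played by Challenger (he) and Defender (she). Its positions are finite sequences, starting with $\varepsilon$. From position $\sigma$, a round runs as follows.

1. Challenger names a fork $\{L,L'\}$ with $\operatorname{cnt}(\sigma)\subseteq L\cap L'$, and a number $m$. If there is no such fork, he loses.
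2. Defender names some $x\in(L\cup L')\setminus\operatorname{cnt}(\sigma)$.
3. If $x\le m$, Challenger chooses any $\tau\preceq\sigma$. Otherwise $\tau=\sigma$. The new position is $\tau x$.

Challenger wins an infinite play iff the lengths of the positions tend to infinity.

A winning condition of this kind was studied for pushdown games by Cachat, Duparc and Thomas [3]. Defender's winning plays form a $\mathbf\Sigma^0_3$ set. We use the theorem that, in a game with countably many possible moves and a Borel winning set, one player has a winning strategy. It is due to Martin [11], and at this level to Davis [4].

An infinite ascending chain in $\mathcal C$ is the simplest winning strategy for Challenger: he names $\{L_n,L_{n+1}\}$ in round $n$ and always takes $\tau=\sigma$.

**Theorem 18.** *Let $\mathcal C$ be any class. Then $\mathcal C\in\mathrm{CI}^*$ iff Defender has a winning strategy in the chain game of $\mathcal C$, that is, iff Challenger has none.*

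*Proof.* Classes are countable, so the last two conditions are equivalent by determinacy.

$\Rightarrow$: We use Notation 7. Defender keeps the position strict. Suppose that Challenger names $\{L,L'\}$ and $m$ at a strict position $\sigma$.

If there is some $x\in(L\cup L')\setminus A_\sigma$, she names it. This is legal since $\operatorname{cnt}(\sigma)\subseteq A_\sigma$, and $\tau x$ is strict for every $\tau\preceq\sigma$. Otherwise $(L\cup L')\setminus B_\sigma$ is infinite, as Lemma 8 would else give $L=L'$. She names an element $x>m$ of this set outside $\operatorname{cnt}(\sigma)$. The next position is then $\sigma x$, which is strict.

If the lengths tended to infinity, every entry of the position would eventually stay fixed. The limit would be an infinite branch of the tree of strict sequences. So Defender wins.

$\Leftarrow$: Fix a winning strategy of Defender. We define a tree $T$ and, for each $\sigma\in T$, a finite play $h_\sigma$ which follows the strategy and ends in position $\sigma$. Let $h_\varepsilon$ be the empty play. For $\sigma\in T$, put $\sigma x$ into $T$ iff $h_\sigma$ can be continued according to the strategy so that all new positions properly extend $\sigma$ and the last one is $\sigma x$. Choose such a continuation as $h_{\sigma x}$.

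For $\tau\preceq\sigma\in T$, the play $h_\sigma$ continues $h_\tau$, and all its positions after $h_\tau$ properly extend $\tau$. An infinite branch of $T$ would therefore yield a play which follows the strategy and is won by Challenger. So $T$ has no infinite branch.

Our learner has the nodes of $T$ as states and starts in $\varepsilon$. On datum $x$, it moves from $\sigma$ to $\sigma x$ if $\sigma x\in T$, and otherwise stays in $\sigma$. Its states converge on every input. As before, it suffices to show that no state $\sigma$ is final on texts for two distinct $L,L'\in\mathcal C$.

Suppose that $\sigma$ is such a state. Let $m$ bound all data read in the two runs until $\sigma$ is reached. After $h_\sigma$, let Challenger name $\{L,L'\}$ and $m$, and let $x$ be the answer of the strategy. This $x$ occurs in one of the texts but not in $\sigma$. So it was read in some state $\tau\preceq\sigma$ with $\tau x\notin T$. If $x>m$, then $\tau=\sigma$. Hence Challenger may choose this $\tau$. The resulting play continues $h_\tau$, all its positions after $h_\tau$ properly extend $\tau$, and it ends in $\tau x$. Thus $\tau x\in T$, a contradiction. □

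## 4 The Complexity of the Classification

The absence of an infinite ascending chain in a class of finite sets is a $\Pi^1_1$ condition. One might hope to replace the chain game by a longer list of forbidden infinite configurations. We show that this is impossible, since every $\Sigma^0_3$ game can be coded into a class of finite sets.

**Definition 19.** Let Challenger and Defender alternately play natural numbers, producing an infinite play $z$. A set $E\subseteq\mathbb N$ is in $\Game\Sigma^0_3$ if there is a $\Sigma^0_3$ relation $Q$ such that $e\in E$ iff Defender has a strategy which ensures $Q(e,z)$.

It does not matter who starts, as we can add a dummy move. By ignoring the moves of one player, we see that all $\Sigma^1_1$ sets and all $\Pi^1_1$ sets are in $\Game\Sigma^0_3$. See [12] for the game quantifier, and Welch [15] for other descriptions of the complete $\Game\Sigma^0_3$ set.

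**Definition 20.** A *history* is a finite sequence of pairs $(a,b)\in\mathbb N\times\{0,1\}$. A *height function* $r$ assigns natural numbers to histories such that
$$r(\varepsilon)=0,\qquad 1\le r(u)\le r(u^-)+1\quad\text{for }u\ne\varepsilon .$$
In each round of the game $G(r)$, Challenger plays a number $a$ and Defender then plays a bit $b$. Challenger wins iff the heights of the successive histories tend to infinity.

We write $u\lhd v$ if $u\prec v$, $r(v)=r(u)+1$, and $r(w)>r(u)$ for all $w$ with $u\prec w\preceq v$.

**Lemma 21.** *For each $E\in\Game\Sigma^0_3$ there are uniformly computable height functions $r_e$ such that $e\in E$ iff Defender has a winning strategy in $G(r_e)$.*

This is a routine normal form, see Appendix.

We want a selector to act as a strategy for Defender. The difficulty is that a selector must answer all forks, including those describing histories which her strategy would never allow. We therefore let each fork offer a finite tree of histories, and she may answer at any one of them.

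**Definition 22.** Fix a height function $r$. A *board* $\beta=(S,p,a)$ consists of a finite tree $S$ of sequences of natural numbers, called *addresses*, together with a history $p(s)$ and a number $a(s)$ for each $s\in S$. We require
$$p(\varepsilon)=\varepsilon,\qquad p(s^-)\lhd p(s)\quad\text{for } s\in S\setminus\{\varepsilon\}.$$
For $s\in S$ and $b\in\{0,1\}$, the *reply at $s$ with bit $b$* is the following pair $(t,u)$. The history $u$ is $p(s)$ extended by $(a(s),b)$. With $j$ least such that $sj\notin S$, the address $t$ is the prefix of $sj$ of length $r(u)$.

This is well defined, because $r(p(s))=|s|$ and hence $1\le r(u)\le|s|+1$.

**Lemma 23.** *Let $(S,p,a)$ be a board.*

1. *If $t\preceq s\in S$, then $p(t)$ is the longest prefix of $p(s)$ of height at most $|t|$.*
2. *If $(t,u)$ is a reply, then $t^-\in S$ and $p(t^-)\lhd u$. If moreover $t\in S$, then $p(t)\prec u$.*

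*Proof.* Apply the definition of $\lhd$ along the path from $t$ to $s$. It shows that every $w$ with $p(t)\prec w\preceq p(s)$ has height greater than $|t|$. This gives part 1.

Let $(t,u)$ be a reply at $s$. Then $t^-\preceq s$, $u^-=p(s)$ and $r(u)=|t^-|+1$. So $p(t^-)\lhd u$ by part 1. If $t\in S$, then $t\preceq s$, and so $p(t)\preceq p(s)\prec u$. □

**Definition 24.** Effectively code all pairs of an address and a history by odd numbers, and all finite triples $(S,p,a)$ by even numbers. For a board $\beta$, let $c_\beta$ be its code, called its *tag*. Let $P_\beta=\{(s,p(s)):s\in S\}$, and let $R_\beta$ be the set of its replies. Put
$$\mathcal C_r=\big\{\,P_\beta\cup\{c_\beta\},\ \ P_\beta\cup R_\beta\cup\{c_\beta\}\ :\ \beta\text{ is a board}\,\big\}.$$

The set $R_\beta$ is finite and non-empty, and by Lemma 23 it is disjoint from $P_\beta$. So the two sets with tag $c_\beta$ form a fork, the *fork of $\beta$*. Selecting from it means choosing a reply. The class $\mathcal C_r$ is decidable relative to $r$, uniformly in $r$.

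**Lemma 25.** *If Defender has a winning strategy in $G(r)$, then $\mathcal C_r\in\mathrm{CI}^*$.*

*Proof.* Fix such a strategy, and call a history *honest* if it follows that strategy. Prefixes of honest histories are honest. We define a selector. From a fork whose members have different tags, select one of the tags. For the fork of a board $(S,p,a)$, proceed as follows.

1. Start a walk at $s=\varepsilon$.
2. While $s$ has a child $sj\in S$ with $p(sj)$ honest, move to the one with the least $j$.
3. At the last address $s$, select the reply whose bit is the answer of the strategy to the move $a(s)$ after $p(s)$.

The history in the selected reply is honest. By Theorem 16, it suffices to show that this selector has no infinite ascending chain. Suppose that it has one. If a selected element of the chain were a tag, all later forks would be the fork of the corresponding board. But the forks of a chain are distinct. So the chain consists of the forks of boards $(S_n,p_n,a_n)$, with selected replies $(t_n,u_n)$, and
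$$t_i\in S_n\ \text{ and }\ p_n(t_i)=u_i\qquad\text{for } i<n. \tag{2}$$
The replies are pairwise distinct, so by (2) the addresses $t_i$ are pairwise distinct. Hence the tree $S_\infty$ of all their prefixes is infinite.

Let $s\preceq t_i$. By (2) and Lemma 23, for every $n>i$ the history $p_n(s)$ is the longest prefix of $u_i$ of height at most $|s|$. So it is honest and independent of $n>i$. Call it $q(s)$. Looking at a sufficiently late board, we get $q(s^-)\lhd q(s)$ for all non-empty $s\in S_\infty$.

We claim that $S_\infty$ is finitely branching. Let $sj\preceq t_i$, and consider any $n>i$ with $s\prec t_n$. By the definition of a reply, the walk on the $n$-th board visits $s$. Since $p_n(sj)$ is honest, the walk continues to some $sj'$ with $j'\le j$. Then $sj'\preceq t_n$. So, apart from the children contributed by $t_0,\dots,t_i$, the node $s$ has only children $sj'$ with $j'\le j$. This proves the claim.

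By König's Lemma, $S_\infty$ has an infinite branch $\varepsilon=s_0\prec s_1\prec\cdots$ with $|s_k|=k$. The honest histories $q(s_0)\lhd q(s_1)\lhd\cdots$ determine a play which follows the strategy. In this play, all histories beyond $q(s_k)$ have height greater than $k$. So Challenger wins it, a contradiction. □

**Lemma 26.** *If Challenger has a winning strategy in $G(r)$, then $\mathcal C_r\notin\mathrm{CI}^*$.*

*Proof.* Fix such a strategy and any selector. By Theorem 16, it suffices to find an infinite ascending chain of the selector.

We construct boards $\beta_n=(S_n,p_n,a_n)$. Each history $p_n(s)$ will follow Challenger's strategy, and $a_n(s)$ is defined to be his next move after $p_n(s)$. Start with $S_0=\{\varepsilon\}$. Given $\beta_n$, let $(t_n,u_n)$ be the reply selected from its fork. To obtain $\beta_{n+1}$, remove all addresses $s\succeq t_n$, and then insert $t_n$ with history $u_n$. By Lemma 23, this is again a board. Also, $u_n$ follows the strategy.

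We claim that each address occurs only finitely often among the $t_n$. Otherwise, let $t$ be a shortest address which occurs infinitely often. From some stage on, no $t_n$ is a proper prefix of $t$. If $n<n'$ are consecutive occurrences of $t$ after that stage, then $p_{n'}(t)=u_n$. Lemma 23 gives $u_n\prec u_{n'}$. These histories therefore determine an infinite play which follows Challenger's strategy and has height $|t|$ infinitely often. As the strategy is winning, the claim follows.

Call $n$ *permanent* if there is no $n'>n$ with $t_{n'}\preceq t_n$. For each $N$, the set $\{n\ge N:t_n\preceq t_N\}$ is non-empty, and it is finite by the claim. Its maximum is permanent. So there are infinitely many permanent $n$. If $n$ is permanent, then $(t_n,u_n)\in P_{\beta_{n'}}$ for all $n'>n$. Hence the forks of the boards with permanent index form an infinite ascending chain of the selector. □

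For the $e$-th partial computable function $\varphi_e$, let $\mathcal F_e=\{D_i:\varphi_e(i)=1\}\setminus\{\emptyset\}$.

**Theorem 27.** *The set $\{e:\varphi_e\text{ is total and }\mathcal F_e\in\mathrm{CI}^*\}$ is $\Game\Sigma^0_3$-complete under many-one reductions.*

*Proof.* For the upper bound, use Theorem 18. Code sets by canonical indices, and merge Challenger's last move in a round with his first move in the next. Legality of a move is $\Delta^0_2$, uniformly in $e$. Let Defender win a play iff $\varphi_e$ is total and one of the following holds:

- there is an illegal move, and the first one is Challenger's;
- all moves are legal, and for some $k$ infinitely many positions have length at most $k$.

This condition is $\Sigma^0_3$, and Defender has a winning strategy exactly for the $e$ in our set.

For hardness, let $E\in\Game\Sigma^0_3$, and take $r_e$ from Lemma 21. The game $G(r_e)$ is determined. So Lemmas 25 and 26 give $e\in E\Leftrightarrow\mathcal C_{r_e}\in\mathrm{CI}^*$. A decision procedure for $\mathcal C_{r_e}$ can be computed from $e$. □

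Under assumptions 1–3, a single forbidden configuration decides learnability. Oracles do not help there, since an ascending chain excludes $\mathrm{CI}^*$ as well. Both facts fail when closure under subsets is dropped.

**Corollary 28.**

1. *Identify classes of finite sets with points of $2^{\mathbb N}$. There is no Borel relation $\Phi$ such that, for all these classes, $\mathcal C\in\mathrm{CI}^*$ iff no $z\in\mathbb N^{\mathbb N}$ satisfies $\Phi(\mathcal C,z)$.*
2. *Some decidable class of finite sets is in $\mathrm{CI}^*$ but has no hyperarithmetical CI-learner.*

*Proof.* 1. The proof of Lemma 21 works with a parameter $\alpha\in2^{\mathbb N}$ in place of $e$, and gives $r_\alpha$ uniformly computable from $\alpha$. Apply it to a $\Sigma^1_1$ set of reals which is not coanalytic. The continuous map $\alpha\mapsto\mathcal C_{r_\alpha}$ reduces this set to $\mathrm{CI}^*$. A relation $\Phi$ as stated would make the set coanalytic.

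2. Let $E$ be $\Sigma^1_1$-complete, and take $r_e$ from Lemma 21. If the statement failed, then $e\in E$ would hold iff $\mathcal C_{r_e}$ has a hyperarithmetical CI-learner. Being a CI-learner of $\mathcal C_{r_e}$ is a $\Pi^1_1$ property of $e$ and the graph of the learner. By Kleene's theorem on restricted quantification, $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets, see [12, 4D.3]. So $E$ would be $\Pi^1_1$, a contradiction. □

## Appendix

**Addition (for Example 14).** A computable learner waits for the first even number $2n$. From then on it stores $n$ and the set $S$ of all $i\le n$ for which it reads some $2\langle i,k\rangle+1$, and it conjectures $L_{n,S}$. Its state changes at most $n+2$ times. It is correct, because each $i$ belonging to the target is represented by infinitely many data.

Now let $\mathtt{ci}$ be a set-driven CI-learner of the class. On the input $1,3,5,\dots$, its hypothesis is constant from some prefix $\sigma$ on. Every odd $x$ leaves $\mathtt{ci}[\sigma]$ unchanged. For $x\in\operatorname{cnt}(\sigma)$ this holds because the learner is set-driven, and every other odd $x$ occurs later in the input. So, for each finite set $G\supseteq\operatorname{cnt}(\sigma)$ of odd numbers, the hypothesis on the content $G\cup\{2n\}$ is $\mathtt{ci}(\mathtt{ci}[\sigma],2n)$. For large $n$, both $L_{n,\{0,\dots,n-1\}}$ and $L_{n,\{0,\dots,n\}}$ contain $\operatorname{cnt}(\sigma)$. They receive the same final hypothesis, a contradiction.

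Finally, let $\operatorname{cl}$ be any Noetherian closure operator. Some finite set $G$ of odd numbers has all odd numbers in its closure, since otherwise we could build an infinite ascending chain. For large $n$, the same two languages lie between $F=G\cup\{2n\}$ and $\operatorname{cl}(F)$. So (1) fails if $\operatorname{tl}(F)=\mathbb N$.

**Addition (for Lemma 21).** Let $Q$ witness $E\in\Game\Sigma^0_3$. We first restrict Defender to bits. A round with moves $a,b$ is replaced by a block of rounds in which she plays $1^b0$. Challenger's first move in the block counts as $a$, and his other moves are ignored. Let $Q'(e,z)$ state that Defender plays infinitely many zeros in $z$ and that the decoded play satisfies $Q$. This relation is $\Sigma^0_3$.

A winning strategy for $Q$ gives one for $Q'$ by coding its answers. Conversely, a winning strategy for $Q'$ finishes every block. So it gives one for $Q$ when the ignored moves are filled with zeros.

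Write $Q'(e,z)$ as $\exists k\,\forall i\,\exists m:V(e,k,i,z|m)$, where $V$ is decidable and $z|m$ is the history of length $m$. Fix $e$. For a history $u$, let $\ell_k(u)$ be the largest $\ell\le|u|$ such that
$$\forall i<\ell\ \exists m\le|u|:\ V(e,k,i,u|m).$$
Along a play $z$, each $\ell_k$ is non-decreasing, and $Q'(e,z)$ holds iff some $\ell_k$ increases infinitely often.

For $u\ne\varepsilon$, let $\rho(u)$ be the least $k<|u|$ with $\ell_k(u)>\ell_k(u^-)$, and let $\rho(u)=|u|$ if there is none. Then $Q'(e,z)$ fails iff $\rho$ tends to infinity along $z$. Put
$$r_e(\varepsilon)=0,\qquad r_e(u)=1+\min\{\rho(u),r_e(u^-)\}.$$
This is a height function, computable uniformly in $e$. If $r_e$ tends to infinity along $z$, so does $\rho$, because $r_e\le\rho+1$. Conversely, if $\rho\ge k$ from some round on, then $r_e>k$ after at most $k+1$ further rounds and ever after. Thus Defender wins a play $z$ of $G(r_e)$ iff $Q'(e,z)$ holds. □
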